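# The Price of Dropping the Logarithm: Tight Bounds for Loss-Weighted Distributionally Robust Learning over Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust learning with a Kullback–Leibler penalty minimizes a log-sum-exp of the devices' losses. The DR-DSGD algorithm drops the logarithm, so that each device only has to scale its gradient by a function of its own loss. Its guarantee deteriorates exponentially as the regularization parameter $\mu$ decreases, and we determine how much of this deterioration is avoidable. We consider smooth, bounded, non-convex losses and all methods that scale gradients by predetermined, time-varying, nondecreasing functions of the local loss. For $\epsilon$ below a fixed power of $\mu$, the optimal number of rounds needed to bring the averaged squared gradient norm of the log-sum-exp to $\epsilon^2$ is
$$\exp\Big(\Theta\big(\sqrt{\log(1/\epsilon)/\mu}+\log(1/\epsilon)\big)\Big).$$
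The lower bound holds in dimension two, with exact gradients and perfect mixing, and allows arbitrarily large steps. The upper bound is attained on every connected graph by DR-DSGD itself, with a fractal learning rate. In comparison, time-invariant weights need $e^{\Omega(1/\mu)}$ rounds, while normalized weights give a polynomial bound.

## 1 Introduction

In federated and decentralized learning, a model that is good on average can be poor on some devices. Distributionally robust optimization (DRO) addresses this by training against the worst mixture of the local distributions (Mohri et al., 2019). That mixture depends on all the losses, which is inconvenient when there is no server to collect them.

Ben Issaid, Elgabli and Bennis (2022) found a simple way around this difficulty. With a Kullback–Leibler (KL) penalty of strength $\mu$, the robust objective is $\mu$ times the logarithm of an average of local terms. Dropping the logarithm preserves the minimizers, and decentralized SGD applies to what remains. In the resulting algorithm, DR-DSGD, devices exchange only models.

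Their convergence rate is stated for $\mu\ge1$. For small $\mu$, the constants in their theorem grow at least exponentially in $1/\mu$, and they list this regime as a limitation. It is also the regime in which the objective approximates the worst device's loss.

One might try to repair this by scheduling the learning rate, annealing $\mu$, clipping the weights, or replacing the exponential by another increasing function. We show that scheduling reduces the exponent from $1/\mu$ to about $1/\sqrt\mu$, and that no combination of these changes does better.

**Summary of Contributions.**

- We prove a **lower bound for all loss-weighted methods** of $\exp(\Omega(\sqrt{\log(1/\epsilon)/\mu}))$ rounds (Theorem 2). For DR-DSGD with arbitrary predetermined learning rates, it holds on every graph.
- We prove a **matching upper bound** for DR-DSGD with a new learning-rate schedule and stochastic gradients (Theorem 1).
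- We show that time-invariant weights need $e^{(1-o(1))/\mu}$ rounds, and that this exponent is sharp (Theorem 3).
- We deduce that any guarantee of the form $A(\mu)T^{-\alpha}$ must have $A(\mu)=e^{\Omega(1/\mu)}$, whatever the schedule (Corollary 2).

**Paper Organization.** Section 2 reviews earlier work. Section 3 defines the class of methods, and Section 4 gives the schedule. Section 5 states the results and their limitations, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Works

**Robust Learning with Local Weights.** The closest work is that of Ben Issaid et al. (2022). Kumar et al. (2024) also drop the logarithm, and they propose clipped and non-exponential weights. Their convergence result concerns convex losses. Gladin et al. (2025) avoid exponential constants by changing the objective. We know of no earlier lower bound in $\mu$ for scheduled local weights, and of no subexponential upper bound for them under the averaged non-convex criterion.

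**Robust Learning with Shared Weights.** Other algorithms track the normalizing constant (Li et al., 2021; Guo and Yang, 2024) or exchange information about the mixture (Zecchin et al., 2022; Bai et al., 2026). They lie outside our class. Our results show that no schedule can replace this information at polynomial cost.

**Predetermined Step Sizes.** Zhang et al. (2020) separate constant-step gradient descent from clipped descent under relaxed smoothness. For smooth convex functions, Altschuler and Parrilo (2025) accelerate gradient descent with steps determined by the 2-adic valuation of the counter. Ma and Chen (2026) and Ye and Liu (2026) prove lower bounds for all schedules in that setting. Our schedule borrows the valuation pattern, although its purpose and analysis are different.

Interpolating a prescribed trajectory is a technique of Cartis et al. (2010). Drori and Shamir (2020) tailor non-convex functions to a schedule, place a large gradient at a fixed output, and use the displacement of a step to regain function value. We use these ideas together with a standard entropy-increment argument. The main new ingredient is a cycle between two losses that regains function value even when every step is small.

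## 3 Notations & Problem Formulation

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and $J=\frac1K\mathbf 1\mathbf 1^T$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Projection onto an interval $\mathcal U$ is denoted by $\Pi_{\mathcal U}$. Logarithms are natural unless a base is shown.

### 3.2 Problem Formulation

There are $K\ge2$ devices with losses $f_i:\mathbb R^d\to\mathbb R$, connected through a mixing matrix $W$. For $\mu\in(0,1]$, the KL-regularized robust objective is
$$\Phi(\theta)=\mu\log F(\theta),\qquad F(\theta)=\frac1K\sum_{i=1}^Ke^{f_i(\theta)/\mu}.$$

A *loss-weighted method* is an instance of Algorithm 1. It is specified by nondecreasing functions $\psi_0,\dots,\psi_{T-1}:\mathbb R\to[0,\infty)$ and a probability vector $\pi$ on $[T]$. These are deterministic and fixed before the losses are chosen. They may depend on $\mu$, $T$, $K$, $W$ and the target accuracy. The functions $\psi_t$ need not be continuous or bounded.

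> **Algorithm 1: Loss-Weighted Decentralized SGD**
>
> All devices start at a common point. For $t=0,\dots,T-1$, each device $i$:
> 1. estimates its loss and gradient at $\theta_i^t$ by $\hat f_i^t$ and $\hat g_i^t$, using $B$ fresh samples;
> 2. sets $\theta_i^{t+1/2}=\theta_i^t-\psi_t(\hat f_i^t)\,\hat g_i^t$;
> 3. sets $\theta_i^{t+1}=\sum_jW_{ij}\theta_j^{t+1/2}$.

DR-DSGD with learning rates $\eta_t\ge0$ is the case $\psi_t(l)=(\eta_t/\mu)e^{l/\mu}$. With $\bar\theta^t=\frac1K\sum_i\theta_i^t$, the error of a method is
$$\mathcal E=\sum_{t=1}^T\pi_t\,\mathbb E\|\nabla\Phi(\bar\theta^t)\|^2 .$$

Ben Issaid et al. use uniform $\pi$ and measure $\nabla F=\mu^{-1}e^{\Phi/\mu}\nabla\Phi$. We measure $\nabla\Phi$ so that no exponential factor arises from scaling alone. For nonnegative losses, $\|\nabla F\|\ge\|\nabla\Phi\|$, so our lower bounds also apply to their criterion.

## 4 Proposed Solution

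With exact gradients and $W=J$, DR-DSGD is gradient descent on $\Phi$ with step size $(\eta_t/\mu)e^{\Phi/\mu}$. A given learning rate therefore suits only a narrow range of values of $\Phi$. Below that range the iterate barely moves, and above it the iterate can be thrown far away.

We divide the range of $\Phi$ into $m$ parts and serve each part about $n$ times less often than the part above it. For $\epsilon\in(0,1/2]$, set
$$n=\Big\lceil\frac{200}{\mu^2\epsilon^2}\Big\rceil,\quad m=\Big\lceil\frac1{\sqrt{\mu\log n}}\Big\rceil,\quad N=\big\lceil e^{1+2/(m\mu)}\big\rceil,\quad Z=n^{m+1}N,$$
$$H_j=1+\frac{2-j}m,\qquad \tau=\Big\lceil\frac2{1-\rho}\log\big(2\sqrt K\,e^{2/\mu}Z^2\big)\Big\rceil ,$$
where $\rho$ is defined in Assumption 3 below.

> **Algorithm 2: DR-DSGD with a Fractal Learning Rate**
>
> For each phase $r=0,\dots,n^{m+1}-1$:
> 1. Write $r$ with $m+1$ digits in base $n$, and let $\nu(r)$ be the number of trailing zeros.
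> 2. Perform $N$ *updates*. An update is one DR-DSGD round with $\eta=\frac{\mu^2}2e^{-H_{\nu(r)}/\mu}$, followed by $\tau-1$ rounds with $\eta=0$.

The algorithm performs $Z$ updates in $T=\tau Z$ rounds. We take $\pi$ uniform.

## 5 Convergence Analysis

**Assumption 1. (Bounded Smooth Losses)** Each $f_i$ takes values in $[0,1]$, satisfies $\|\nabla f_i\|\le1$, and has a 1-Lipschitz gradient.

**Assumption 2. (Bounded Variance)** Given the past, $\hat f_i^t$ and $\hat g_i^t$ have mean squared errors at most $\sigma^2/B$.

**Assumption 3. (Mixing)** The matrix $W$ is symmetric and doubly stochastic, with $\|W^TW-J\|\le\rho<1$.

Other fixed constants in Assumption 1 are handled by rescaling. For losses in $[0,M]$, replace $\mu$ by $\mu/M$.

### 5.1 Upper Bound

We first reduce Algorithm 2 to perturbed gradient descent. Let $x_k=\bar\theta^{k\tau}$.

**Lemma 1.** *Let $B\ge K\sigma^2Z^6$. With probability at least $1-2/Z$, every update $k$ satisfies*
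$$x_{k+1}=x_k-h_k\big(\nabla\Phi(x_k)+e_k\big),\qquad h_k=\tfrac\mu2e^{(\Phi(x_k)-H_{\nu(r)})/\mu},\qquad\|e_k\|\le1/Z,$$
*where $r$ is the phase of the update.*

*Proof.* See Appendix A.2.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 2 with $B\ge K\sigma^2Z^6$ achieves $\mathcal E\le\epsilon^2$. Moreover, $Z\le8n^2\exp\big(3\sqrt{(\log n)/\mu}\big)$.*

*Proof.* See Appendix A.3.

### 5.2 Lower Bounds

All our hard instances satisfy Assumption 1 and have exact losses and gradients. In the next lemma, $n$ and $m$ are free parameters.

**Lemma 2.** *Let $n$ be an integer larger than a suitable absolute constant. Suppose that either $T\le n$, or $T\le n^{m/40}$ for an integer $m\ge1$ satisfying*
$$w:=\frac1{6m^2}\ge\max\Big\{\frac1n,\ 100\mu\log n\Big\}.\tag{1}$$
*Then every loss-weighted method has $\mathcal E\ge n^{-112}$ on some instance with $d=2$ and $W=J$. For DR-DSGD with any predetermined learning rates, the same holds for every $W$.*

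*Proof.* See Appendix A.4.

The idea is as follows. An instance can show a large gradient at a chosen time by giving up a little of its loss. The difficulty is to do so repeatedly with bounded losses.

Two pigeonhole arguments find loss levels about $(\log n/\log T)^2$ apart whose accumulated weights are comparable. If their weights remain comparable over short periods, two groups of devices settle at the wrong compromise. If the lower level is often neglected, its loss can be raised almost for free at those times, and later spent to raise the higher loss. The argument requires the gap between the levels to exceed $\mu\log n$, which produces the square root.

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\bar\mu=\max\{\mu,\epsilon^{1/60}\}$. Every loss-weighted method with*
$$\log T\le c\Big(\sqrt{\log(1/\epsilon)/\bar\mu}+\log(1/\epsilon)\Big)$$
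*has $\mathcal E>\epsilon^2$ on some instance with $d=2$ and $W=J$. For DR-DSGD with any predetermined learning rates, this holds for every $W$.*

**Theorem 3.** *Let $\mu\le\delta\le1/8$, and suppose that $\psi_t$ does not depend on $t$. If $T\le\frac\delta7e^{(1-4\delta)/\mu}$, then some instance with $d=1$ and $W=J$ has $\|\nabla\Phi(\bar\theta^t)\|\ge\delta^2/9$ for all $t\le T$.*

*Proof.* Theorems 2 and 3 are proved in Appendices A.5 and A.6.

**Remark 1.** Take exact gradients and $W=J$. Summing inequality (2) below shows that the constant rate $\eta=\frac{\mu^2}2e^{-1/\mu}$ gives $\mathcal E\le4e^{1/\mu}/(\mu T)$ for uniform $\pi$. The exponent in Theorem 3 is therefore sharp. The normalized rate $\eta_t=\mu^2/(2F(\bar\theta^t))$, which needs one shared scalar per round, gives $\mathcal E\le4/(\mu T)$.

**Corollary 1.** *Fix $K$, $\rho$ and $\sigma$. Let $T^*$ be the least number of rounds in which some loss-weighted method guarantees $\mathcal E\le\epsilon^2$ under Assumptions 1–3. For $\epsilon\le\min\{\epsilon_0,\mu^{60}\}$,*
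$$\log T^*=\Theta\Big(\sqrt{\log(1/\epsilon)/\mu}+\log(1/\epsilon)\Big).$$

**Corollary 2.** *Fix $\alpha\in(0,1]$. Suppose that for every $T$, some loss-weighted method guarantees $\mathcal E\le A(\mu)T^{-\alpha}$. Then $A(\mu)\ge\frac12\exp\big(c^2\alpha^2/(8\mu)\big)$ for all sufficiently small $\mu$.*

### 5.3 Limitations

- **Range of accuracy.** The bounds match up to constants in the exponent, and only for $\epsilon\le\mu^{60}$. We have not optimized the number 60. The case of fixed $\epsilon$ and $\mu\to0$ remains open.
- **Class of methods.** The lower bound does not cover random schedules, momentum, or weights that depend on gradient norms. It also relies on non-convexity.
- **Choice of output.** The vector $\pi$ must be predetermined. Selecting an iterate after aggregating losses or gradients across the network is outside the model.

## 6 Conclusion

Dropping the logarithm lets devices train robustly without sharing their losses, but it has a superpolynomial cost for small $\mu$. Time-invariant weights need exponentially many rounds in $1/\mu$. A fractal learning rate reduces the exponent to order $\sqrt{\log(1/\epsilon)/\mu}+\log(1/\epsilon)$, and at high accuracy no other loss-weighted method improves on this order.

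## A Appendix

### A.1 Basic Identities and Inequalities

We have $\nabla\Phi=\sum_i\lambda_i\nabla f_i$, where $\lambda_i=e^{f_i/\mu}/\sum_ke^{f_k/\mu}$. Assumption 1 gives $0\le\Phi\le1$ and $\|\nabla\Phi\|\le1$.

Along a unit direction, $\partial\lambda_i=\lambda_i(\partial f_i-\sum_k\lambda_k\partial f_k)/\mu$, so $\sum_i|\partial\lambda_i|\le1/\mu$. Hence $\nabla\Phi$ is Lipschitz with constant $1+1/\mu\le L:=2/\mu$. For $0\le h\le1/L$, it follows that
$$\Phi\big(x-h(\nabla\Phi(x)+e)\big)\le\Phi(x)-\tfrac h2\|\nabla\Phi(x)\|^2+\tfrac h2\|e\|^2.\tag{2}$$

In a *two-group instance*, $\lfloor K/2\rfloor$ devices have loss $U$, another $\lfloor K/2\rfloor$ have loss $V$, and any remaining device has loss zero. Wherever $U\ge V$,
$$\nabla\Phi=\lambda\big(\nabla U+e^{-(U-V)/\mu}\nabla V\big)\quad\text{for some }\lambda\ge1/3.\tag{3}$$

We also use **Whitney's extension theorem** (Stein, 1970, Chapter VI, Theorem 4). Let $X\subset\mathbb R^d$ be finite. Suppose that numbers $u_x$ and vectors $a_x$ satisfy, for all $x,y\in X$,
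$$|u_x|,\|a_x\|\le A,\qquad\|a_x-a_y\|\le A\|x-y\|,\qquad|u_y-u_x-\langle a_x,y-x\rangle|\le A\|x-y\|^2.$$
Then some $f:\mathbb R^d\to\mathbb R$ has $f(x)=u_x$ and $\nabla f(x)=a_x$ on $X$, and $|f|$, $\|\nabla f\|$ and the Lipschitz constant of $\nabla f$ are at most $C_dA$. The constant $C_d$ depends only on $d$.

### A.2 Proof of Lemma 1

Let $\xi=Z^{-2}$. By Chebyshev's inequality, all $2KZ$ estimates used with a nonzero learning rate have error at most $\xi$, except with probability at most $2KZ\sigma^2/(B\xi^2)\le2/Z$. We work on this event.

Since $H_{\nu(r)}>0$, each local step has length at most $\frac\mu2e^{2/\mu}\cdot2\le e^{2/\mu}$. Let $D_k^2=\sum_i\|\theta_i^{k\tau}-x_k\|^2$. Then $D_0=0$ and
$$D_{k+1}\le\rho^{\tau/2}\big(D_k+\sqrt Ke^{2/\mu}\big).$$
The choice of $\tau$ gives $D_k\le\xi$ by induction.

Thus the estimates in update $k$ are within $2\xi$ of $f_i(x_k)$ and $\nabla f_i(x_k)$. Mixing preserves the average, so
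$$x_{k+1}=x_k-h_k\sum_i\lambda_i(x_k)\,e^{(\hat f_i-f_i(x_k))/\mu}\,\hat g_i .$$
Therefore $\|e_k\|\le(4\xi/\mu)(1+2\xi)+2\xi\le10\xi/\mu\le1/Z$. ∎

### A.3 Proof of Theorem 1

Work on the event of Lemma 1. Write $\phi_k=\Phi(x_k)$, $G_k=\|\nabla\Phi(x_k)\|$ and $\zeta=1/Z$. For $j\in[m]$, define
$$Y_k^j=\min\{\phi_k,H_j\}-k\zeta^2 .$$
This potential does not increase during a phase with $\nu(r)\le j$. If $\phi_k\le H_j$, then $h_k\le1/L$ and (2) applies. If $\phi_k>H_j$, the minimum is already as large as it can be.

Number the digits from the right, starting at zero. A *$j$-block* consists of the $n^j$ consecutive phases that share digits $j,\dots,m$. Call it *proper* if digit $j$ is nonzero. The first phase of a proper block has $\nu=j$, and its other phases have $\nu<j$.

Let $\Delta_j(k)$ be the decrease of $Y^j$ over the $j$-block containing update $k$ if that block is proper, and zero otherwise. The $j$-blocks come in consecutive groups of $n$, of which the last $n-1$ are proper. The decreases over these telescope to at most $1+Z\zeta^2\le2$. Hence
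$$\frac1Z\sum_{k=0}^{Z-1}\Delta_j(k)\le\frac2n.\tag{4}$$

Now let $k$ lie in a phase with no zero digit. Choose $j\in[m]$ with $H_j-2/m\le\phi_k\le H_j-1/m$, and write $\Delta=\Delta_j(k)$. We claim that
$$G_k^2\le48\Delta/\mu+8\zeta^2.\tag{5}$$

Let $s$ be the first update of the $j$-block. Since digit 0 is nonzero, $k\ge s+N$. If $\phi_i>H_j$ for some $i\in[s,k]$, then $\Delta\ge Y_i^j-Y_k^j\ge1/m$. In this case (5) follows from $G_k\le1$ and $m\le2/\mu$.

Otherwise, (2) applies to all the updates $s,\dots,k-1$. It gives
$$\sum_{i=s}^{k-1}h_iG_i^2\le2\Delta,\qquad\phi_i\ge\phi_k-Z\zeta^2\ge H_j-2/m-\mu .$$
The first $N$ of these updates therefore have $h_i\ge1/(LN)$. As every $h_i\le1/L$, some suffix $I$ of $[s,k-1]$ has $\sum_Ih_i\in[1/L,2/L]$.

Some $i\in I$ then has $G_i\le\sqrt{2L\Delta}$. By Cauchy–Schwarz, $\|x_k-x_i\|\le2\sqrt{\Delta/L}+2\zeta/L$. Smoothness gives $G_k\le(2+\sqrt2)\sqrt{L\Delta}+2\zeta$, which implies (5).

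The fraction of phases with a zero digit is at most $(m+1)/n$. Also, $\bar\theta^t=x_{k+1}$ for $k\tau<t\le(k+1)\tau$, and this shift of index changes the average by at most $1/Z$. Combining (4), (5) and the failure probability,
$$\mathcal E\le\frac{m+1}n+\frac{96m}{\mu n}+\frac8{Z^2}+\frac3Z\le\frac{196}{\mu^2n}\le\epsilon^2 .$$
Finally, $\log Z\le(m+1)\log n+2+2/(m\mu)\le2\log n+2+3\sqrt{(\log n)/\mu}$. ∎

### A.4 Proof of Lemma 2

Throughout, $n$ is larger than a suitable absolute constant. Steps 1–3 develop the tools. Steps 4–6 prove the main claim under (1), and Step 7 proves the remaining claims.

#### Step 1: Normalization

Let $R=n^{20}$. We use two-group instances with losses $U(\theta/R)$ and $V(\theta/R)$. Assumption 1 holds if $U,V:\mathbb R^2\to[0,1]$ have gradients that are bounded by $R$ and $R^2$-Lipschitz.

Absorb the factor $\lfloor K/2\rfloor/(KR^2)$ into $\psi_t$. For $W=J$, the point $x_t=\bar\theta^t/R$ then obeys
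$$x_{t+1}=x_t-\psi_t(U(x_t))\nabla U(x_t)-\psi_t(V(x_t))\nabla V(x_t).\tag{6}$$

Extend time to $\{-100n,\dots,T+100n\}$. Put $\psi_t\equiv2$ for $t<0$ and $t\ge T$, and put $\pi_t=0$ outside $[T]$. It suffices to construct a trajectory on this longer range, since the instance can be translated to make $Rx_0$ the prescribed initial point.

The number of times is $T'=T+200n+1$. In both cases of the lemma, $\log_2T'+1\le n$, because (1) implies $m\le\sqrt n$. For a level $l$ and an interval $I$ of times, define
$$S_l(I)=\sum_{t\in I}\min\{1,\psi_t(l)\}.$$
This quantity is nondecreasing in $l$.

#### Step 2: Interpolation

**Lemma 3.** *Let $d\le2$, and let $(x_t,u_t,a_t)$ be a finite sequence with $u_t\in[1/4,3/4]$ and $\|a_t\|\le n^9$. Suppose that the first coordinate $\delta_t$ of $x_{t+1}-x_t$ is nonnegative, and that*
$$\|x_{t+1}-x_t\|,\ \|a_{t+1}-a_t\|\le n^9\delta_t,\qquad|u_{t+1}-u_t-\langle a_t,x_{t+1}-x_t\rangle|\le n^{18}\delta_t^2 .$$
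*Then some $f:\mathbb R^d\to[1/8,7/8]$ has $f(x_t)=u_t$ and $\nabla f(x_t)=a_t$ for all $t$. Its gradient is bounded by $O(n^{18})$ and is $O(n^{36})$-Lipschitz.*

*Proof.* For $s<t$, let $D=\sum_{i=s}^{t-1}\delta_i\le\|x_t-x_s\|$. Any two of $a_s,\dots,a_t$ differ by at most $n^9D$. Summing the one-step bounds gives
$$|u_t-u_s-\langle a,x_t-x_s\rangle|\le2n^{18}D^2\qquad\text{for }a\in\{a_s,a_t\}.$$
In particular, the data agree at coinciding points. Apply Whitney's theorem with $A=2n^{18}$. Then compose with a fixed smooth map into $[1/8,7/8]$ that has bounded derivatives and is the identity on $[1/4,3/4]$. ∎

#### Step 3: Controls

We construct the values $u_t=U(x_t)$ and $v_t=V(x_t)$ forward in time. They are meant to stay in intervals $\mathcal U$ and $\mathcal V$, with $\mathcal V$ below $\mathcal U$. Set
$$P_t=\psi_t(\Pi_{\mathcal U}u_t),\quad Q_t=\psi_t(\Pi_{\mathcal V}v_t),\quad p_t=\min\{1,P_t\},\quad q_t=\min\{1,Q_t\}.$$
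Thus $Q_t\le P_t$. We will verify afterwards that the projections are never active. The *clock* of a stretch of steps is the sum of its $p_t$.

The controls are an *amplitude* $g_t\in[g/T',g]$, where $g=n^{-6}$, and a *coupling* $\beta_t\in[0,n^8]$. Unless stated otherwise, they are *idle*, meaning equal to $(g/T',0)$. We use three moves.

- A **rise** to coupling $\beta$ repeats $g_{t+1}=\min\{g,2^{p_t}g_t\}$ and $\beta_{t+1}=\min\{\beta,\beta_t+\beta p_t\}$ until the controls equal $(g,\beta)$.
- A **fall** repeats $g_{t+1}=\max\{g/T',2^{-p_t}g_t\}$ and $\beta_{t+1}=\max\{0,\beta_t-\beta p_t\}$ until the controls are idle.
- A **pulse** rises, stays at $(g,\beta)$ until a further clock of at least 1 has elapsed, and falls.

A rise or fall ends once its clock reaches $\log_2T'$, so its clock is at most $n$. A pulse has clock less than $3n$. In every step,
$$|g_{t+1}-g_t|\le p_tg_t,\qquad|\beta_{t+1}-\beta_t|\le n^8p_t.\tag{7}$$

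With zero coupling, our dynamics will satisfy
$$0\le u_t-u_{t+1}\le2g_t^2p_t\tag{8}$$
wherever the next lemma is used. Under (8), all idle steps together lower $u$ by at most $g^2$.

**Lemma 4.** *Let $I^-,I,I^+$ be consecutive intervals with $S_{\max\mathcal U}(I)\le15n$ and $S_{\min\mathcal U}(I^\pm)\ge5n$. Assume (8), and let the controls be idle at the start of $I^-$. Using zero coupling, one can have $g_t=g$ throughout $I$ and be idle again by the end of $I^+$, while lowering $u$ by at most $40ng^2$.*

*Proof.* Let $\hat u$ be the value of $u$ at the start of $I^-$, minus $(2n+1)g^2$. Put $\hat p_t=\min\{1,\psi_t(\Pi_{\mathcal U}\hat u)\}$. Take the shortest suffix of $I^-$ on which $\sum\hat p_t\ge n$. This sum is at most $n+1$. Rise at the start of the suffix, stay at amplitude $g$ through $I$, and then fall.

During the rise $u_t\ge\hat u$, so $p_t\ge\hat p_t$ and the rise ends within $I^-$. A step from $u_t>\hat u$ ends above $\hat u-2g^2$. A step from $u_t\le\hat u$ has $p_t\le\hat p_t$, so up to the end of $I$ such steps cost at most $2g^2(16n+1)$ in total. The fall ends within $I^+$ and costs at most $2ng^2$. The total decrease is at most $(36n+5)g^2$. ∎

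We call this operation a **hold** on $I$. A **jump** is a hold on a single step $t$ with $\psi_t(\min\mathcal U)>1$, except that step $t$ resets the loss values to their initial values. The subsequent fall lowers $u$ by at most $2ng^2$.

#### Step 4: Choosing the levels

Assume (1), and let $l_j=\frac14+\frac j{2m}$ for $0\le j\le m$.

Any interval with $S_l\ge5n$ can be cut into intervals with $S_l\in[5n,15n]$: cut greedily, and merge the remainder into the last piece. Doing this successively for $l_0,\dots,l_m$ gives nested partitions $\mathcal P_0,\dots,\mathcal P_m$ of the time range such that
$$5n\le S_{l_j}(E)\le15n\qquad(E\in\mathcal P_j).$$
Let $\mathcal Q_j$ consist of the singletons $\{t\}$ with $\psi_t(l_j)>1$ and the maximal intervals of other times. These partitions are also nested. We write $\mathcal P(t)$ for the cell of a partition $\mathcal P$ that contains $t$.

Draw $t$ from $\pi$. The entropy $\mathbb E\log(1/\pi(\mathcal P(t)))$ of any partition lies in $[0,\log T]$. By telescoping, some $j<m$ satisfies
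$$\mathbb E\Big[\log\frac{\pi(\mathcal P_j(t))}{\pi(\mathcal P_{j+1}(t))}+\log\frac{\pi(\mathcal Q_j(t))}{\pi(\mathcal Q_{j+1}(t))}\Big]\le\frac{2\log T}m\le\frac{\log n}{20}.\tag{9}$$
Fix this $j$. Call the cells of $\mathcal P_j$ *epochs*, and write $E(t)=\mathcal P_j(t)$. Because of the added times, every epoch that meets $[T]$ has at least four epochs on each side.

Every epoch has $S_{l_{j+1}}(E)/S_{l_j}(E)\le T'/(5n)\le41T\le n^{m/20}$. Divide $[l_j,l_{j+1}]$ into $m$ intervals of length $3w$. By telescoping again, one of them, $[r_0,r_3]$, satisfies
$$\mathbb E\log\frac{S_{r_3}(E(t))}{S_{r_0}(E(t))}\le\frac{\log n}{20}.\tag{10}$$
Put $r_1=r_0+w$ and $r_2=r_0+2w$.

Call a time $t$ with $\pi_t>0$ *regular* if all three ratios in (9) and (10) are at most $n$. Their logarithms are nonnegative, so by Markov's inequality the regular times have mass at least $0.9$. We need three more definitions.

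- A step $t$ is *long* if $\psi_t(r_2)>1$.
- An interval $I$ is *sharp* if $S_{r_2}(I)\ge3n$ and $S_{r_1}(I)\le n^{-9}$.
- A time $t$ is *calm* if its *neighborhood*, the union of $E(t)$ and the three epochs on each side, contains no long step and no sharp interval.

Either the regular non-calm times or the regular calm times have mass at least $0.4$.

#### Step 5: The regular non-calm times have mass at least 0.4

Take $\mathcal U=[r_2,r_3]$ and $\mathcal V=[r_0,r_1]$, and start at their midpoints $u^*$ and $v^*$. Prescribe the gradients $a_t=-g_t(1,1)$ for $U$ and $b_t=g_t(0,\beta_t)$ for $V$. Set $x_{t+1}=x_t-P_ta_t-Q_tb_t$. Except at resets, set
$$u_{t+1}=u_t+g_t^2(\beta_tq_t-2p_t),\qquad v_{t+1}=v_t+g_t^2\beta_t(p_t-\beta_tq_t).\tag{11}$$
With zero coupling, (8) holds and $v$ is unchanged.

Mark the epochs that contain a regular non-calm time. We define two further operations.

**Lift.** Cut a marked epoch into intervals with $S_{r_0}\in[5n,15n]$. By regularity, one of them has $S_{r_3}\le15n^2$. Rise to coupling $n^2$ at its start, stay there until its end, and fall.

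The clock of a lift is at most $16n^2$. The steps taken at $(g,n^2)$ have $\sum q_t\ge4n$, because $\sum q_t\le n$ during the rise. By (11), the net changes satisfy
$$\Delta u\ge g^2(4n^3-32n^2)\ge n^3g^2,\qquad\Delta v\le g^2(16n^4-4n^5)\le0.$$
Each step changes $u$ and $v$ by at most $2n^4g^2p_t$. The total variation of each during a lift is therefore at most $n^7g^2$.

**Refill.** Perform a pulse with coupling $n^8$, starting at the beginning of a sharp interval. The pulse ends inside that interval, so it has $\sum q_t\le n^{-9}$. By (11),
$$\Delta v\ge(n^8-n^7)g^2,\qquad-6ng^2\le\Delta u\le(n^{-1}-2)g^2\le0 .$$
The total variation of each of $u$ and $v$ during a refill is at most $4n^9g^2$.

**The cycle.** List the marked epochs in order as $E_1,E_2,\dots$. Choose a residue class of indices modulo 27 that carries at least $1/27$ of their mass. For every $k$ in this class, do the following, as far as the epochs exist.

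1. Hold on $\mathcal P_{j+1}(t)$ for some regular $t\in E_k$. This interval has $S_{r_3}\le15n$ and mass at least $\pi(E_k)/n$.
2. Perform a lift in $E_{k+9}$ if $u\le u^*$ when the lift would start.
3. If the neighborhood of $E_{k+18}$ contains a long step, jump there. Otherwise it contains a sharp interval, where we refill if $v\le v^*$.

In holds and jumps, $I^-$ and $I^+$ extend through the adjacent epochs. Each operation thus stays within four epochs of its marked epoch, and the operations do not overlap.

**The values stay in range.** We claim that $u\ge u^*$ after every stage 2 and that $v\ge v^*$ after every stage 3. By induction, $u\ge u^*-47ng^2$ before stage 2, and a lift gains at least $n^3g^2$. Likewise, $v\ge v^*-n^7g^2$ before stage 3, and either a refill or a jump restores it.

Apart from resets, only lifts give a net increase in $u$, and only refills give a net increase in $v$. They are performed only when the corresponding value is at most its initial value. With the variation bounds, this shows that at all times
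$$|u_t-u^*|,\ |v_t-v^*|\le n^{10}g^2=n^{-2}\le w/2 .$$
The projections are therefore inactive.

**Realization.** We check the hypotheses of Lemma 3 for $(x_t,u_t,a_t)$ and $(x_t,v_t,b_t)$. Here $\delta_t=g_tP_t$ and $\|x_{t+1}-x_t\|\le(2+n^8)\delta_t$. By (7), both gradients change by at most $2n^8\delta_t$.

If $P_t\le1$, the increments in (11) are exactly $\langle a_t,x_{t+1}-x_t\rangle$ and $\langle b_t,x_{t+1}-x_t\rangle$. If $P_t>1$, these inner products and the increments in (11) have size at most $2n^{16}g_t^2P_t\le2n^{16}\delta_t^2$. At a reset, $\delta_t\ge g$, so the increments have size at most $1\le n^{12}\delta_t^2$.

Lemma 3 now provides $U$ and $V$ for which $(x_t)$ obeys (6). On the held intervals, $g_t=g$ and $b_t=0$, so (3) gives $\|\nabla\Phi\|\ge g/(3R)$. These intervals have total mass at least $0.4/(27n)$. Hence $\mathcal E\ge n^{-112}$.

#### Step 6: The regular calm times have mass at least 0.4

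Let $\mathcal C$ be the set of regular calm times. Within a cell of $\mathcal Q_j$, at most $n$ cells of $\mathcal Q_{j+1}$ meet $\mathcal C$, by regularity. In each cell of $\mathcal Q_j$ that meets $\mathcal C$, keep the intersection of $\mathcal C$ with a cell of $\mathcal Q_{j+1}$ that has the largest mass. Call the kept sets *targets*. Their total mass is at least $0.4/n$. They have two useful properties.

- If a target has first time $t_1$ and last time $t_2$, there is no long step in $[t_1,t_2]$ or in the neighborhoods of $t_1$ and $t_2$. Indeed, both times are calm, and if $t_1<t_2$ then $\psi_t(l_{j+1})\le1$ on $[t_1,t_2]$.
- Consecutive targets lie in different cells of $\mathcal Q_j$, so they are separated by a step with $\psi_t(l_j)>1$. This step is long, so it lies outside those neighborhoods.

**The instance.** Take $\mathcal U=[r_1+w/2,r_2]$, with midpoint $u^*$, and $\mathcal V=[r_1,r_1+w/4]$. Let $\kappa=n^{-13}$. Fix a smooth, compactly supported $\varphi:\mathbb R\to[0,1]$ with $\varphi(y)=y^2/2$ on $[-1,1]$. The losses are
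$$U(z,y)=h(z)+\kappa\,\omega(z)\varphi(y),\qquad V(z,y)=r_1+\kappa\,\omega(z)\varphi(1-y).$$
We construct $h$ and $\omega:\mathbb R\to[0,1]$ along with the trajectory $x_t=(z_t,y_t)$. We prescribe $h(z_t)=h_t$ and $h'(z_t)=-g_t$. Initially $h_t=u^*$, $y_t=0$ and $\omega=0$. The coupling is always zero.

As long as $y_t\in[0,1]$, equation (6) reads
$$\delta_t:=z_{t+1}-z_t=P_tg_t-\kappa\omega'(z_t)\big(P_t\varphi(y_t)+Q_t\varphi(1-y_t)\big),$$
$$y_{t+1}=\big(1-\kappa\omega(z_t)(P_t+Q_t)\big)y_t+\kappa\omega(z_t)Q_t.\tag{12}$$
Except at resets, we set $h_{t+1}=h_t-g_t\delta_t/\max\{1,P_t\}$.

A **switch** is a pulse during which $\omega$ changes from 0 to 1, or from 1 to 0. If the rise ends at position $z$, the change takes place on $[z,z+g/2]$, along a rescaled fixed smooth step function. Then $\kappa|\omega'|=O(g/n)$ and $\kappa|\omega''|=O(1/n)$. While $g_t=g$, it follows that
$$\tfrac12P_tg_t\le\delta_t\le\tfrac32P_tg_t.\tag{13}$$
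The iterate therefore crosses $[z,z+g/2]$ before the fall begins. At all other times $\omega'(z_t)=0$, so (13) always holds. In particular, $z_t$ is nondecreasing, and later switches do not affect earlier iterates. Moreover, $0\le h_t-h_{t+1}\le2g_t^2p_t$, which gives (8) while $\omega=0$.

For each target, switch on at the start of the second epoch before $E(t_1)$. Switch off at the start of the epoch after $E(t_2)$. Each switch ends within its epoch. Between consecutive targets, jump at one separating step, resetting $h_t$ to $u^*$. By the second property above, the jump does not overlap the switches, and $\omega=0$ throughout it.

**Realization.** By the first property, $Q_t\le P_t\le1$ whenever $\omega(z_t)>0$. Hence (12) keeps $y_t$ in $[0,1]$.

Between resets, $h_t$ is lowered by at most one fall, two switches, one hold and the idle steps. It therefore stays within $n^2g^2$ of $u^*$. Since $n^2g^2+\kappa\le w/4$, the projections are inactive.

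By (7) and (13), $|g_{t+1}-g_t|\le2\delta_t$. The quantity $|h_{t+1}-h_t+g_t\delta_t|$ vanishes if $P_t\le1$. If $P_t>1$, it is at most $2\delta_t^2$, or at most $(n^{12}+1)\delta_t^2$ at a reset. Lemma 3 with $d=1$ provides $h$, and the functions $U$ and $V$ meet the requirements of Step 1.

**The gradient on a target.** Let $t$ belong to a target. Take the shortest interval $I$ ending at $t-1$ with $S_{r_2}(I)\ge3n$. It lies within $E(t)$ and the preceding epoch, where $\omega=1$. Since $t$ is calm, $I$ is not sharp and contains no long step. Thus
$$\sum_{s\in I}Q_s>n^{-9},\qquad\sum_{s\in I}(P_s+Q_s)\le2(3n+1).$$
Unrolling (12) gives $y_t\ge\kappa n^{-9}\big(1-2\kappa(3n+1)\big)\ge n^{-22}/2$.

By (1), $u_t-v_t\ge w/4\ge25\mu\log n$. The second coordinate of (3) now gives
$$\|\nabla\Phi(\bar\theta^t)\|\ge\frac\kappa{3R}\big(y_t-n^{-25}\big)\ge\frac{n^{-55}}{12}.$$
Therefore $\mathcal E\ge0.4\,n^{-111}/144\ge n^{-112}$.

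#### Step 7: The remaining claims

If $T\le n$, some time $t$ has $\pi_t\ge1/n$. Use the dynamics of Step 5 with $\mathcal U=[1/2,3/4]$ and $\mathcal V=[1/4,1/2]$, and perform a single hold on $\{t\}$. Here $I^-$ and $I^+$ consist of all earlier and all later times. This gives $\mathcal E\ge g^2/(9R^2n)\ge n^{-112}$.

Now consider DR-DSGD with an arbitrary $W$. Give every device the loss $U(\theta/R)$, so that all local models coincide. After absorbing $1/R^2$ into $\psi_t$, the iterates obey (6) without the $V$ term. It therefore suffices to give a construction with the dynamics of Step 5 and zero coupling. For $T\le n$, we have just done so.

Under (1), take $j$ and the regular times from Step 4. Set $\mathcal U=[l_j+\frac1{4m},l_{j+1}]$ and $\mathcal V=\{l_j\}$. Every epoch contains a step with $\psi_t(l_j)>1/T'$. At such a step $\psi_t(\min\mathcal U)>1$, because either $\psi_t\equiv2$, or $\psi_t$ is exponential and
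$$\frac1{4m\mu}\ge150\,m\log n\ge\log T'.$$
Mark all epochs that contain a regular time, and run the cycle of Step 5 with no lifts and with a jump in every stage 3. The coupling is always zero, and $u$ stays within $n^2g^2$ of $u^*$. The realization and the final estimate of Step 5 apply unchanged. ∎

### A.5 Proofs of Theorem 2 and the Corollaries

**Theorem 2.** Let $n=\lfloor\epsilon^{-1/60}\rfloor$, so that $n^{-112}>\epsilon^2$. Let $m=\lfloor(600\bar\mu\log n)^{-1/2}\rfloor$. If $m\ge1$, then (1) holds, because $\bar\mu\ge\max\{\mu,1/(n+1)\}$. Lemma 2 thus applies whenever $\log T\le\max\{1,m/40\}\log n$, including when $m=0$. Finally,
$$\max\Big\{1,\frac m{40}\Big\}\log n\ge\frac{m+2}{42}\log n\ge\frac1{42}\Big(\log n+\sqrt{\frac{\log n}{600\bar\mu}}\Big),$$
and $\log n=\Theta(\log(1/\epsilon))$. ∎

**Corollary 1.** Here $\bar\mu=\mu$, and $W=J$ satisfies Assumption 3, so Theorem 2 gives the lower bound. In Theorem 1, both $\log n$ and $\log\tau$ are $O(\log(1/\epsilon))$, which gives the upper bound. ∎

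**Corollary 2.** Put $b=(c\alpha/4)^2$, $\epsilon=e^{-b/\mu}$ and $T=\lfloor e^{c\sqrt b/\mu}\rfloor$. For small $\mu$, Theorem 2 applies with $\bar\mu=\mu$. Hence $A(\mu)\ge\epsilon^2T^\alpha\ge\frac12e^{2b/\mu}$. ∎

### A.6 Proof of Theorem 3

Write $\psi=\psi_t$, and translate the initial point to 0. There are three cases.

Suppose first that $\psi(\delta)\le1/T$. Give every device the loss $\delta(1-\sin\theta)/2$. The iterate moves by at most $\delta/2$ in total, so the gradient norm stays above $\delta/4$.

Suppose next that $D:=\delta\psi(1-\delta)\ge7$. Choose $a\in[1,2]$ such that $aD$ is a multiple of the period of the sine. Give every device the loss $1-\delta-(\delta/a)\sin(a\theta)$. The iterates are $tD$, and the gradient norm at each of them is $\delta$.

In the remaining case, $\psi(1-\delta)/\psi(\delta)<7T/\delta\le e^{(1-4\delta)/\mu}$. The interval $[\delta,1-\delta]$ contains at least $(1-3\delta)/\mu$ consecutive intervals of length $\mu$. One of them, $[v,v+\mu]$, has
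$$1\le r:=\frac{\psi(v+\mu)}{\psi(v)}\le e^{(1-4\delta)/(1-3\delta)}\le e^{1-\delta}.$$
Take the two-group instance with $U(\theta)=v+\mu+(\delta/r)\sin\theta$ and $V(\theta)=v-\delta\sin\theta$. The weighted gradients cancel at 0, so the iterate never moves. By (3),
$$\Phi'(0)\ge\frac\delta3\Big(\frac1r-\frac1e\Big)\ge\frac{\delta^2}{3e}\ge\frac{\delta^2}9 .\qquad∎$$
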